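# A SHORT PROOF OF THE VALIDITY OF THE NEWTON BRACKETING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin and Ben-Israel proved that their Newton Bracketing (NB) method is valid for positive definite quadratic functions with condition number at most $7+\sqrt{48}$. We give a short, self-contained proof that does not use the Kantorovich inequality. An example shows that the constant is best possible. Their extension to $C^2$ convex functions, under a pointwise condition on the Hessian, is shown to be false as stated. It is proved here, with the same constant, when the eigenvalue bounds are uniform on the initial level set.

*Mathematics Subject Classification.* 65K05, 90C25.

*Key words and phrases.* Newton Bracketing method, convex functions, Polyak step, condition number.

## 1. Introduction

We study the *Newton Bracketing* (*NB*) method of Levin and Ben-Israel [8], which minimizes a differentiable convex function $f:\mathbb R^n\to\mathbb R$ by shrinking an interval around its attained minimum $f_{\min}$. From the current point $\mathbf x$, the method aims a Newton step at a target value $M<f(\mathbf x)$. If the step fails to lower $f$, then $M$ becomes the new lower bound. The method is *valid* if these lower bounds are all correct.

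The main validity result, [8, Theorem 4], concerns positive definite quadratics. It states that the method is valid if the extreme eigenvalues $\lambda_1\le\lambda_n$ of the Hessian satisfy

$$\frac{\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}\ \ge\ \frac1{16}\,,\qquad\text{i.e.}\qquad \frac{\lambda_n}{\lambda_1}\le 7+\sqrt{48}\,. \tag{1}$$

The proof in [8], the only one known to us, has four stages. It introduces the longest gradient step that does not increase $f$, derives a validity criterion in terms of that step, computes the step for quadratics, and after a change of variables applies the Kantorovich inequality (proved, e.g., in [9]). For later work on the method see [3], [4].

Our proof replaces all four stages by two facts about a quadratic $f$:

- after a failed step, no point of the search line has a value below $\frac34f(\mathbf x)+\frac14M$,
- under (1), an explicit point of that line has a value at most $\frac34f(\mathbf x)+\frac14f_{\min}$.

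Together they give $M\le f_{\min}$. The second fact is the classical estimate for Richardson's iteration with the optimal step, and its use in bounding the error of steepest descent is also classical, see e.g. [6, Chapter 9]. Our contribution is to pair it with the first.

The method is recalled in § 2, and the theorem is proved in § 3, see Theorem 1. In § 4, which is independent of § 3, we turn to the extension to $C^2$ functions stated in [8, Theorem 5]. Example 2 disproves it, and Theorem 2 recovers its conclusion under uniform eigenvalue bounds.

## 2. The NB method

The data are a point $\mathbf x^0$, a lower bound $L^0\le f_{\min}$, a parameter $0<\alpha<1$ and a tolerance $\epsilon>0$. We write $\mathbf x$ and $L$ for the current point and lower bound. The current *bracket* is $[L,f(\mathbf x)]$.

**Algorithm 1** (One iteration of the NB method, [8, Algorithm 2]).

1. If $f(\mathbf x)-L<\epsilon$ or $\nabla f(\mathbf x)=\mathbf 0$, stop.
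2. Set $M:=\alpha f(\mathbf x)+(1-\alpha)L$ and $\delta:=f(\mathbf x)-M>0$.
3. Set $\mathbf x_+:=\mathbf x-\delta\,\nabla f(\mathbf x)/\|\nabla f(\mathbf x)\|^2$.
4. *Case 1:* if $f(\mathbf x_+)<f(\mathbf x)$, replace $\mathbf x$ by $\mathbf x_+$.
5. *Case 2:* otherwise, keep $\mathbf x$ and replace $L$ by $M$.

**Notes.**

• Only Case 2 changes $L$. Validity therefore follows from the implication

$$f(\mathbf x_+)\ge f(\mathbf x)\quad\Longrightarrow\quad M\le f_{\min}\,. \tag{2}$$

• Line 3 is Polyak's step [10] with target $M$. Along the *search line*, the function

$$\varphi(s):=f\big(\mathbf x+s(\mathbf x_+-\mathbf x)\big)\quad\text{satisfies}\quad \varphi(0)=f(\mathbf x),\quad \varphi'(0)=-\delta\,. \tag{3}$$

• In Case 2, convexity gives $\varphi(s)\ge f(\mathbf x)-\delta s\ge M$ for $s\le1$, and $\varphi(s)\ge\varphi(1)>M$ for $s\ge1$. So (2) holds whenever the search line contains a minimizer. This is the argument of [8, Theorem 1]. It covers $n=1$, and also the concentric spherical level sets of [8, Theorem 3].

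## 3. Convex quadratic functions

**Theorem 1** ([8, Theorem 4]). Let $f(\mathbf x)=\frac12\mathbf x^TQ\mathbf x-\mathbf c^T\mathbf x+\gamma$, where $Q$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ satisfying (1). Then Algorithm 1 is valid for all $\mathbf x^0$, $L^0\le f_{\min}$ and $0<\alpha<1$.

*Proof.* Put the origin at the minimizer, take orthonormal eigenvectors as axes, and subtract a constant, so that $f(\mathbf x)=\frac12\sum\lambda_ix_i^2$ and $f_{\min}=0$.

By (3), $\varphi(s)=f(\mathbf x)-\delta s+Cs^2$ for some $C$, and Case 2 means $C\ge\delta$. Since $s-s^2\le\frac14$, every point $\mathbf y$ of the search line then satisfies

$$f(\mathbf y)\ \ge\ f(\mathbf x)-\tfrac14\delta\ =\ \tfrac34f(\mathbf x)+\tfrac14M\,. \tag{4}$$

Take $\mathbf y:=\mathbf x-\frac{2}{\lambda_1+\lambda_n}\nabla f(\mathbf x)$. By (1), its coordinates satisfy

$$y_i^2=\Big(1-\frac{2\lambda_i}{\lambda_1+\lambda_n}\Big)^2x_i^2\ \le\ \Big(\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}\Big)^2x_i^2\ \le\ \tfrac34\,x_i^2\,. \tag{5}$$

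Hence $f(\mathbf y)\le\frac34f(\mathbf x)$, and (4) gives $M\le0$. □

**Remark 1.** The constant $\frac1{16}$ is the product of two quarters: the maximum of $s-s^2$ in (4), and the fraction of the gap $f(\mathbf x)-f_{\min}$ removed in (5).

The next example shows that (1) cannot be weakened. It uses the standard worst starting point for steepest descent, see [7, Example 1.3]. A related numerical example, with condition number 20, appears in [5, Appendix E.2].

**Example 1.** Let $f(\mathbf x)=\frac12\sum\lambda_ix_i^2$ violate (1), and let $\mathbf x^0:=(1/\lambda_1,0,\dots,0,1/\lambda_n)$. Then

$$f(\mathbf x^0)=\frac{\lambda_1+\lambda_n}{2\lambda_1\lambda_n}>\frac8{\lambda_1+\lambda_n}\,,\qquad f(\mathbf x_+)-f(\mathbf x^0)=-\delta+\frac{\lambda_1+\lambda_n}{8}\,\delta^2\,.$$

Case 2 therefore occurs for every sufficiently small $M>0=f_{\min}$. For any $0<\alpha<1$, such an $M$ arises from the legitimate lower bound $L^0:=(M-\alpha f(\mathbf x^0))/(1-\alpha)<0$. ♢

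## 4. Convex functions of class $C^2$

Let $H(\mathbf x)$ be the Hessian of $f$, and let $\mathrm{lev}(f|\,\beta):=\{\mathbf x:f(\mathbf x)\le\beta\}$. Suppose that $H(\mathbf x)$ is positive definite and satisfies (1) at each point, other than the minimizer, of a neighborhood containing $\mathrm{lev}(f|\,f(\mathbf x^0))$. According to [8, Theorem 5], the method is then valid. The following counterexample satisfies this hypothesis on the whole plane.

**Example 2.** With $s_+:=\max\{s,0\}$, let

$$f(u,v):=\tfrac12(u^2+13v^2)+h(u-2v-11)\,,\qquad h(s):=\tfrac56\big(s_+^3-(s-1)_+^3\big)\,.$$

The function $h$ is $C^2$, vanishes for $s\le0$, and has $0\le h''\le5$. So $f$ is $C^2$, its Hessian is positive definite, and $f_{\min}=f(0,0)=0$. Writing $c:=h''(u-2v-11)\in[0,5]$, we have $\operatorname{tr}H=14+5c$ and $\det H=13+17c$. Therefore

$$16\det H-(\operatorname{tr}H)^2=12+c\,(132-25c)>0\,,$$

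and (1) holds at every point.

Take $\mathbf x^0=(13,1)$, $L^0=-65$ and $\alpha=\frac12$. Then $f(\mathbf x^0)=91$, $\nabla f(\mathbf x^0)=(13,13)$, $M=13$ and $\mathbf x_+=(10,-2)$. Since $f(\mathbf x_+)=76+\frac{95}6>91$, Case 2 occurs, and the new lower bound is $13>f_{\min}$. ♢

The conclusion is restored if one interval contains the eigenvalues at all points of the level set.

**Theorem 2.** Let $f:\mathbb R^n\to\mathbb R$ be convex and $C^2$, with attained infimum. Suppose that, for all $\mathbf y\in\mathrm{lev}(f|\,f(\mathbf x^0))$, the eigenvalues of $H(\mathbf y)$ lie in a fixed interval $[\mu,\Lambda]$, where $\mu>0$ and

$$\frac{\mu\Lambda}{(\mu+\Lambda)^2}\ \ge\ \frac1{16}\,. \tag{6}$$

Then Algorithm 1, started at $\mathbf x^0$, is valid.

*Proof.* We may assume that $\mathbf 0$ is a minimizer, that $f_{\min}=0$, and that $\mu<\Lambda$ (otherwise enlarge the interval slightly). Let Case 2 occur at $\mathbf x$, and put $\mathbf g:=\nabla f(\mathbf x)$ and $S:=\mathrm{lev}(f|\,f(\mathbf x))$. The set $S$ is closed, convex and contained in the initial level set. Taylor's theorem gives, for $\mathbf y,\ \mathbf y+\mathbf d\in S$,

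$$\tfrac\mu2\|\mathbf d\|^2\ \le\ f(\mathbf y+\mathbf d)-f(\mathbf y)-\nabla f(\mathbf y)\cdot\mathbf d\ \le\ \tfrac\Lambda2\|\mathbf d\|^2\,. \tag{7}$$

*Step 1: Reduction.* Since $f$ initially decreases along $-\mathbf g$, there is a $t$ with $0<t\le\delta/\|\mathbf g\|^2$ and $f(\mathbf x-t\mathbf g)=f(\mathbf x)$. To obtain $M\le0$ it suffices to prove

$$f(\mathbf x)\le t\|\mathbf g\|^2\,. \tag{8}$$

Let $a:=t\mu$ and $b:=t\Lambda$, and use (7) at $\mathbf y=\mathbf x$. The choice $\mathbf d=-t\mathbf g$ gives $b\ge2$. The choice $\mathbf d=-\mathbf x$ gives

$$f(\mathbf x)\le\mathbf g\cdot\mathbf x-\tfrac\mu2\|\mathbf x\|^2\le\|\mathbf g\|^2/(2\mu)\,,$$

which proves (8) if $a\ge1$. Assume from now on that $a<1$.

*Step 2: Two points of $S$.* Define $\mathbf z,\mathbf w$ by

$$\mathbf x=\mathbf z+\mathbf w\,,\qquad\mathbf g=\mu\mathbf z+\Lambda\mathbf w\,.$$

We have $\mathbf g=A\mathbf x$, where $A:=\int_0^1H(s\mathbf x)\,ds$ has its eigenvalues in $[\mu,\Lambda]$. Hence

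$$\mathbf z\cdot\mathbf w=\frac{\mathbf x^T(\Lambda I-A)(A-\mu I)\,\mathbf x}{(\Lambda-\mu)^2}\ \ge\ 0\,.$$

For $\mathbf y\in S$ let $q(s):=f(\mathbf y)+s\nabla f(\mathbf y)\cdot\mathbf d+\frac\Lambda2s^2\|\mathbf d\|^2$. We claim that $q(1)\le f(\mathbf x)$ implies $\mathbf y+\mathbf d\in S$. Indeed, for $\mathbf d\ne\mathbf 0$ strict convexity gives $q<f(\mathbf x)$ on $(0,1)$. Also $\mathbf y+s\mathbf d\in S$ for small $s>0$, because either $f(\mathbf y)<f(\mathbf x)$ or $\nabla f(\mathbf y)\cdot\mathbf d<0$. If the segment left $S$ at some $s\in(0,1)$, then (7) would give $f(\mathbf x)=f(\mathbf y+s\mathbf d)\le q(s)<f(\mathbf x)$, a contradiction.

The claim with $\mathbf y=\mathbf x$, $\mathbf d=-\mathbf w$, followed by (7), shows that $\mathbf z\in S$ and

$$0\ \le\ f(\mathbf z)\ \le\ f(\mathbf x)-\mu\,\mathbf z\cdot\mathbf w-\tfrac\Lambda2\|\mathbf w\|^2\,. \tag{9}$$

In particular $\frac\Lambda2\|\mathbf w\|^2\le f(\mathbf x)$, so the claim with $\mathbf y=\mathbf 0$, $\mathbf d=\mathbf w$ gives $\mathbf w\in S$.

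*Step 3: Three collinear points.* The points

$$\mathbf p:=(1-a)\mathbf z\,,\qquad\mathbf p+\mathbf w=(1-a)\mathbf x+a\mathbf w\,,\qquad\mathbf p+(1-b)\mathbf w=\mathbf x-t\mathbf g$$

all lie in $S$. Put $Z:=\mu\|\mathbf z\|^2$, $W:=\Lambda\|\mathbf w\|^2$ and $P:=t\mu\Lambda\,\mathbf z\cdot\mathbf w$, so that $t\|\mathbf g\|^2=aZ+bW+2P$. Then

$$
\begin{aligned}
f(\mathbf x-t\mathbf g)&\le b\,f(\mathbf p)-(b-1)f(\mathbf p+\mathbf w)+\tfrac12b(b-1)W\,,\\
b\,f(\mathbf p)&\le(1-a)\big(b\,f(\mathbf x)-P-\tfrac12bW-\tfrac12abZ\big)\,,\\
f(\mathbf p+\mathbf w)&\ge f(\mathbf x)-P-\big(a-\tfrac12a^2\big)Z\,.
\end{aligned}
$$

The first line is the concavity of $s\mapsto f(\mathbf p+s\mathbf w)-\frac12s^2W$ at $s=1-b,\,0,\,1$. The second combines (9) with the strong convexity estimate $f(\mathbf p)\le(1-a)f(\mathbf z)-\frac12a(1-a)Z$ on the segment $[\mathbf 0,\mathbf z]$. The third is (7) with $\mathbf y=\mathbf x$, $\mathbf d=-a\mathbf z$. Substituting the last two lines in the first gives

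$$f(\mathbf x-t\mathbf g)\ \le\ (1-ab)\,f(\mathbf x)+\Big(\frac{a+b}2-1\Big)\,t\|\mathbf g\|^2\,. \tag{10}$$

The left side equals $f(\mathbf x)$, and (6) gives $\frac{a+b}2-1\le2\sqrt{ab}-1\le ab$. This proves (8). □

**Remark 2.** Inequality (10) is akin to the one-step estimates of [1] and [7], which assume curvature bounds on all of $\mathbb R^n$. For $t=2/(\mu+\Lambda)$ it takes the form of the bound in [7, Theorem 4.2]. The splitting in Step 2 is related to the reduction of smooth strongly convex functions to convex ones in [11]. The point $\mathbf x-t\mathbf g$ and the bound $b\ge2$ also appear in [2, Lemma 3.1].

## 5. Conclusions and suggestions for further research

(a) For positive definite quadratics, condition (1) is necessary and sufficient for validity from all initial data. Sufficiency needs only the two estimates (4) and (5).

(b) For $C^2$ convex functions, the same constant suffices when the eigenvalue bounds are uniform on the initial level set. This hypothesis is stronger than that of [8, Theorem 5], and Example 2 shows that some strengthening is unavoidable.

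(c) We have not determined which bounds on the pointwise condition number of the Hessian guarantee validity. By Example 2, any such bound is smaller than $7+\sqrt{48}$.
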